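# A short convergence proof for the truncated regularized Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Li (Comput. Optim. Appl. 43:119–131, 2009) studied a regularized Newton method for convex minimization whose subproblems are solved by truncated conjugate gradients. We give a short, self-contained proof of their global and local convergence theorems. For a convex, twice continuously differentiable objective, every accumulation point of the iterates is a minimizer. Suppose in addition that the Hessian is Lipschitz continuous, that the gradient provides a local error bound at an accumulation point, and that the Armijo parameter is less than $1/2$. Then the unit steplength is eventually accepted and the whole sequence converges Q-quadratically. The proof uses neither the conjugacy of the inner directions nor eigenvalue perturbation theory.

**Keywords** Convex minimization · Regularized Newton method · Cauchy decrease · Local error bound

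## 1 Introduction

We are concerned with the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

where $f:R^n\to R$. We write $g$ and $G$ for the gradient and Hessian of $f$, and $X$ for the set of minimizers. Norms are Euclidean or spectral. The hypotheses of Li and Li [7] are the following.

**Assumption A**

(i) $X\neq\emptyset$.

(ii) $f$ is convex and of class $C^2$.

(iii) $G$ is Lipschitz continuous on $R^n$ with constant $L$.

By (ii), $G(x)$ is positive semidefinite and $X=\{x: g(x)=0\}$. By (iii),

$$\|g(x+h)-g(x)-G(x)h\|\le \tfrac L2\|h\|^2,\quad \forall x,h\in R^n. \tag{1.2}$$

The Hessian may be singular on $X$. In the local theory, nonsingularity is replaced by a *local error bound* at a point $\bar x\in X$: there are $M>0$ and a neighborhood $N$ of $\bar x$ such that

$$\|g(x)\|\ge M\,\mathrm{dist}(x,X),\quad \forall x\in N. \tag{1.3}$$

Under such a bound, quadratic convergence was obtained for the Levenberg–Marquardt method in [11] and for the regularized Newton method in [6]. Li and Li [7] combined the latter method with the truncation strategy of [2] and stated three theorems, on global convergence, local quadratic convergence and acceptance of the unit steplength. Their global proof first derives an orthogonality relation from the conjugacy of the inner directions. It then extracts a limit direction and distinguishes cases according to the limiting steplength and the limiting regularization parameter. For the other two theorems they refer to [6], whose analysis rests on eigenvalue perturbation, as noted in [12].

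The closest later analyses are [5, 8, 9, 12]. Regularized proximal Newton methods, which also cover nonsmooth problems, are treated in [5, 8, 12]. In the quadratic regime, [12] obtains unit steps under a condition that ties the parameters to the error bound constant, while [5, 8] modify the acceptance rule. Rebjock and Boumal [9] prove superlinear convergence of trust region methods from three conditions: Cauchy decrease, a step of order $\|g\|$, and a small residual. Our local argument has the same three inputs.

In this paper we prove all three theorems of [7], for the unchanged method, from two estimates. The first, Lemma 3.1, holds because the inner iteration starts with a steepest descent step and never increases the quadratic model. It gives global convergence without a limit direction or a case distinction. The second, Lemma 3.3, says that near a solution satisfying (1.3),

$$g(x_k+td_k)=(1-t)g(x_k)+O(\|g(x_k)\|^2),\quad 0\le t\le 1,$$

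where $d_k$ is the search direction. Setting $t=1$ gives the quadratic rate, and integrating in $t$ gives the unit steplength.

The individual tools are known, and our contribution is the short route through them. Cauchy decrease for truncated conjugate gradients is classical [10]. The steplength bound in Theorem 3.2 is a localized form of [12, Lemma 2] and [8, Lemma 3.2]. The bound on $\|d_k\|$ in Lemma 3.3 goes back to [6, 11], and our derivation is the smooth case of the one in [5, 8, 12]. Trapping iterates by bounding their remaining path length is a standard device, see [1]. So is comparing the actual decrease with half the directional derivative, see [3]. None of these results is invoked in the proofs.

Section 2 recalls the method and checks that it is well defined. Section 3 contains the convergence proofs. Since the method is unchanged, we refer to [7] for numerical experiments.

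## 2 The algorithm

At an iterate $x_k$, put

$$g_k=g(x_k),\quad G_k=G(x_k),\quad \mu_k=C_1\|g_k\|,\quad B_k=G_k+\mu_kI.$$

If $g_k=0$, then $x_k\in X$ and the method stops. We consider only runs in which this never happens, so that $\mu_k>0$ and $B_k\succeq\mu_kI$.

**Algorithm** (Truncated regularized Newton (TRN) method [7])

Fix $\sigma,\rho\in(0,1)$, $C,C_1>0$ and $x_0\in R^n$. For $k=0,1,\dots$, perform the following steps.

*Step 0.* Put $i=0$, $p_0=0$ and $q_0=s_0=-g_k$.

*Step 1.* Put

$$\delta_i=\frac{s_i^Tq_i}{s_i^TB_ks_i},\qquad p_{i+1}=p_i+\delta_is_i,\qquad q_{i+1}=q_i-\delta_iB_ks_i .$$

*Step 2.* If $\|q_{i+1}\|\le\eta_k:=\min\{C\|g_k\|^2,\frac12\|g_k\|\}$, put $d_k=p_{i+1}$ and go to Step 3. Otherwise put

$$s_{i+1}=q_{i+1}+\frac{\|q_{i+1}\|^2}{\|q_i\|^2}s_i,$$

increase $i$ by one and return to Step 1.

*Step 3.* Let $\lambda_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ with

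$$f(x_k+td_k)\le f(x_k)+\sigma t\,g_k^Td_k. \tag{2.1}$$

*Step 4.* Put $x_{k+1}=x_k+\lambda_kd_k$.

Let $m(p)=g_k^Tp+\frac12p^TB_kp$. By induction, $q_i=-(g_k+B_kp_i)=-\nabla m(p_i)$. Hence Step 2 ensures that

$$r_k:=B_kd_k+g_k\quad\text{satisfies}\quad\|r_k\|\le C\|g_k\|^2, \tag{2.2}$$

and expanding $m(p_i+\delta_is_i)$ gives

$$m(p_{i+1})=m(p_i)-\frac{(s_i^Tq_i)^2}{2s_i^TB_ks_i}. \tag{2.3}$$

These are the only facts about the inner loop that Section 3 uses.

The next lemma serves only to show that $d_k$ exists. It follows from the finite termination of conjugate gradients [4]. For completeness we give a direct proof, adapted from Zoutendijk's analysis of the Fletcher–Reeves method [13].

**Lemma 2.1** *Under Assumption A(ii), the inner loop is well defined and finite.*

*Proof* Suppose Step 1 is reached with index $i$. Then $\|q_j\|>\eta_k$ for all $j\le i$. Put $u_j=s_j/\|q_j\|^2$. For $j<i$, the choice of $\delta_j$ gives $u_j^Tq_{j+1}=0$, and Step 2 reads $u_{j+1}=u_j+q_{j+1}/\|q_{j+1}\|^2$. Therefore $u_i^Tq_i=1$ and $\|u_i\|^2\le(i+1)/\eta_k^2$. So $s_i\ne0$, and the decrease in (2.3) is at least $\eta_k^2/(2(i+1)\|B_k\|)$. Since $m$ is bounded below and the harmonic series diverges, the loop ends. □

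## 3 Convergence of the TRN method

We begin with the estimate on which global convergence rests. It also shows that $g_k^Td_k<0$, so that Step 3 is well defined.

**Lemma 3.1** *Under Assumption A(ii),*

$$-g_k^Td_k\ \ge\ \frac{\mu_k}{2}\|d_k\|^2+\frac{\|g_k\|^2}{2\|B_k\|}. \tag{3.1}$$

*In particular, $\|d_k\|\le 2/C_1$.*

*Proof* By (2.3), $m$ does not increase in the inner loop, whose first step has $s_0=q_0=-g_k$. Thus

$$g_k^Td_k+\frac{\mu_k}2\|d_k\|^2\le m(d_k)\le m(p_1)=-\frac{\|g_k\|^4}{2g_k^TB_kg_k}\le-\frac{\|g_k\|^2}{2\|B_k\|}.$$

This is (3.1). It implies $\|g_k\|\|d_k\|\ge\frac12C_1\|g_k\|\|d_k\|^2$, which gives the last assertion. □

Given a point $\bar x$, let $U$ be the closed unit ball about $\bar x$, and choose $H>0$ such that

$$\|G(y)\|+C_1\|g(y)\|\le H\quad\text{whenever }\|y-\bar x\|\le1+2/C_1 .$$

If $x_k\in U$, then $\mu_k\le\|B_k\|\le H$, and $\|G\|\le H$ on the segment from $x_k$ to $x_k+d_k$.

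The following theorem contains [7, Theorem 3.4].

**Theorem 3.2** *Under Assumption A(ii), every accumulation point of a sequence generated by the TRN method belongs to $X$.*

*Proof* Let $\bar x$ be an accumulation point, and let $x_k\in U$. For $0\le t\le1$, Taylor's theorem and the first term on the right of (3.1) give

$$f(x_k+td_k)-f(x_k)\le t\,g_k^Td_k+\frac H2t^2\|d_k\|^2\le t\Big(1-\frac{tH}{\mu_k}\Big)g_k^Td_k .$$

So (2.1) holds for $0\le t\le(1-\sigma)\mu_k/H$. This threshold is less than $1$, and hence $\lambda_k\ge\rho(1-\sigma)\mu_k/H$. By (2.1) and the second term in (3.1),

$$f(x_k)-f(x_{k+1})\ \ge\ \frac{\sigma\rho(1-\sigma)C_1}{2H^2}\,\|g_k\|^3 .$$

The sequence $\{f(x_k)\}$ decreases to $f(\bar x)$, so the left side tends to zero. Letting $x_k\to\bar x$ along a subsequence gives $g(\bar x)=0$. □

We turn to the local theory. Like Lemma 3.1, the next lemma concerns only Steps 0–2, so it does not matter how $x_k$ was reached.

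**Lemma 3.3** *Let Assumption A and (1.3) hold, and put*

$$a=\frac2M+\frac C{C_1}+\frac L{2C_1M^2},\qquad b=C+C_1a+\frac{La^2}2 .$$

*If $x_k\in N$, then $\|d_k\|\le a\|g_k\|$ and*

$$\|g(x_k+td_k)-(1-t)g_k\|\le b\|g_k\|^2,\quad 0\le t\le1. \tag{3.2}$$

*Proof* Let $x_k+h$ be the point of $X$ nearest to $x_k$. Then $\|h\|\le\|g_k\|/M$ by (1.3), and $\|g_k+G_kh\|\le\frac L2\|h\|^2$ by (1.2). From (2.2),

$$B_k(d_k-h)=r_k-(g_k+G_kh)-\mu_kh .$$

Since $\|B_k^{-1}\|\le1/\mu_k$, we obtain

$$\|d_k\|\le2\|h\|+\frac{C\|g_k\|^2+\frac L2\|h\|^2}{C_1\|g_k\|}\le a\|g_k\| .$$

Again from (2.2),

$$g_k+tG_kd_k=(1-t)g_k+t(r_k-\mu_kd_k).$$

The last term has norm at most $(C+C_1a)\|g_k\|^2$. By (1.2), the left side differs from $g(x_k+td_k)$ by at most $\frac L2a^2\|g_k\|^2$. This proves (3.2). □

Taking $t=1$ in (3.2) leads to [7, Theorem 3.5].

**Theorem 3.4** *Let Assumption A hold, and let (1.3) hold at $\bar x\in X$. If $x_0$ is close enough to $\bar x$, then the unit step iteration $x_{k+1}=x_k+d_k$ converges Q-quadratically to a point of $X$.*

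*Proof* Take any $\varepsilon>0$ so small that the ball $\|x-\bar x\|\le\varepsilon$ lies in $N\cap U$ and $b\|g(x)\|\le\frac12$ on it. The set

$$V=\{x:\ \|x-\bar x\|+2a\|g(x)\|<\varepsilon\}$$

is an open neighborhood of $\bar x$ contained in this ball. For $x_k\in V$, Lemma 3.3 gives

$$\|d_k\|\le a\|g_k\|,\qquad\|g(x_k+d_k)\|\le b\|g_k\|^2\le\tfrac12\|g_k\| .$$

On passing from $x_k$ to $x_k+d_k$, the first term in the definition of $V$ thus grows by at most $a\|g_k\|$, while the second falls by at least $a\|g_k\|$. Hence

$$x_k\in V\ \Longrightarrow\ x_k+d_k\in V. \tag{3.3}$$

Let $x_0\in V$. Then all iterates lie in $V$, and $\|g_k\|$ is at least halved at each step, so $\sum_{j\ge k}\|d_j\|\le2a\|g_k\|$. Consequently $x_k$ converges to some $x^*\in U$ with $g(x^*)=0$. Since $\|G\|\le H$ on $U$,

$$\|x_{k+1}-x^*\|\le2a\|g_{k+1}\|\le2ab\|g_k\|^2\le2abH^2\|x_k-x^*\|^2 .\qquad\square$$

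Integrating (3.2) leads to [7, Theorem 3.6]. That theorem is stated along a subsequence, and we obtain it for the whole sequence.

**Theorem 3.5** *Let Assumption A hold, and let $\{x_k\}$ be generated by the TRN method with $\sigma\in(0,\frac12)$. Suppose that (1.3) holds at an accumulation point $\bar x$ of $\{x_k\}$. Then $\lambda_k=1$ for all large $k$, and $\{x_k\}$ converges Q-quadratically to $\bar x$.*

*Proof* By Theorem 3.2, $\bar x\in X$. Choose $V$ as in the preceding proof, with $\varepsilon$ so small that also $4abH\|g(x)\|\le1-2\sigma$ on $V$. For $x_k\in V$, Lemma 3.3 gives

$$f(x_k+d_k)-f(x_k)=\int_0^1g(x_k+td_k)^Td_k\,dt\le\tfrac12g_k^Td_k+ab\|g_k\|^3 .$$

By the choice of $\varepsilon$ and the second term in (3.1),

$$ab\|g_k\|^3\le\Big(\frac12-\sigma\Big)\frac{\|g_k\|^2}{2H}\le-\Big(\frac12-\sigma\Big)g_k^Td_k .$$

So (2.1) holds with $t=1$. Thus $\lambda_k=1$, and $x_{k+1}\in V$ by (3.3).

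Some iterate lies in $V$, because $\bar x$ is an accumulation point. From that iterate on, the method is the unit step iteration started in $V$, which converges Q-quadratically by the proof of Theorem 3.4. Its limit must be $\bar x$. □
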